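\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
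\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\title{Linear Convergence without Quadratic Growth\\ for Certifying Optimal $k$-sparse GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many first-order iterations are needed to compute safe lower bounds from perspective relaxations of $k$-sparse generalized linear models (GLMs).
Restart schemes, including that of Liu, Lodi and Shafiee, converge at a rate set by the quadratic growth constant of the relaxation.
This constant depends on the data and on the node, and it can be arbitrarily small.
We remove it from the complexity.
For every convex $L$-smooth loss and at every node, a duality gap of $\epsilon$ is reached with $\cO\big((1+d+\sqrt{L/\lambda_2})\log(1/\epsilon)\big)$ gradient evaluations.
Here $\lambda_2$ is the ridge parameter, and $d$ counts the features whose optimal dual scores are close to the selection threshold.
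The method knows neither these features nor their number, and the bound is optimal in $d$, $L/\lambda_2$ and $\epsilon$.
For least squares, a preconditioner built from $\cO(d)$ columns also removes $d$ from the iteration count.
The main tool is a restart scheme that finds the flat directions of the relaxation by rewarding fractional solutions.
It applies to other regularizers as well, including all polyhedral functions with compact domain.
\end{abstract}

\section{Introduction}

Branch-and-bound (BnB) certifies that a sparse generalized linear model (GLM) is optimal by computing a lower bound at each node of a search tree.
The perspective relaxation gives strong bounds, and first-order methods solve it through products with the feature matrix.
The cost of a certificate therefore depends on how quickly these methods close the duality gap.

\citet{liu2026} observe that the relaxation grows quadratically away from its solution set when the loss is strictly and firmly convex.
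They use this to obtain linear convergence by restarts.
If $L$ is the smoothness constant and $\alpha$ the growth constant, the best complexity that follows from these two numbers is $\cO(\sqrt{L/\alpha}\log(1/\epsilon))$.

The difficulty lies in $\alpha$.
The original problem has a ridge term $\lambda_2\|\beta\|^2$, but the relaxation spends this curvature on tightening the bound.
Its regularizer is flat in the directions that trade one competing feature against another.
In those directions all growth must come from the loss, so two nearly collinear competitors make $\alpha$ nearly zero, whatever the value of $\lambda_2$.
The competitors change from node to node and are not known in advance.

\begin{tcolorbox}[colback=blue!5!white,colframe=gray!75!black,title=Central Research Question]
\emph{Can safe lower bounds converge linearly at an accelerated rate governed by the ridge parameter, with no dependence on the growth constant?}
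\end{tcolorbox}

We show that they can, at an additive cost in the number of competing features.
Our contributions are as follows.
\begin{enumerate}[label=$\diamond$]
\item \emph{Geometric Analysis:} We introduce a condition, called $(d,\nu)$-growth, that allows $d$ unknown flat directions. The perspective regularizer implies it, with explicit constants, for every convex differentiable loss (Proposition~\ref{prop:perspective}).
\item \emph{Restart Scheme with Additive Complexity:} Under this condition, a method that knows neither $d$ nor $\nu$ certifies a gap of $\epsilon$ in $\cO\big((1+d+\sqrt{L/\nu})\log(1/\epsilon)\big)$ iterations. This is our main result (Theorem~\ref{thm:main}).
\item \emph{Block Preconditioning:} For the losses considered by \citet{liu2026}, an accelerated method with one dense block of order $\cO(d)$ has an iteration count that is independent of both $\alpha$ and $d$ (Theorem~\ref{thm:glm}).
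\item \emph{Optimality:} Both terms of the additive bound are necessary, already for perspective relaxations at the root node (Proposition~\ref{prop:lower}).
\end{enumerate}

\noindent\textbf{\emph{Relation to \citet{liu2026}.}}
Their Theorem~3.12 states a linear rate, with complexity $\cO(\sqrt{\kappa L/(\alpha\sigma)}\log(1/\epsilon))$ for accelerated methods, where $\kappa$ and $\sigma$ are dual curvature constants.
For sparse GLMs we remove $\alpha$, $\kappa$ and $\sigma$ from the bound, and we remove strict and firm convexity of the loss from the hypotheses.
We do not use their dual quadratic decay estimate.
Proposition~\ref{prop:counter} shows that the gap contraction derived from it does not hold as stated.
Our iterations involve more auxiliary computation than theirs, as discussed in Section~\ref{sec:conclusion}.

\subsection{Related Works}

\paragraph{Perspective Relaxations.}
The role of a threshold on dual scores in the Boolean relaxation appears in \citet{pilanci2015}.
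Recent GPU implementations of BnB include \citet{lucas2026} and \citet{liulodi2026}.
We study the number of iterations spent at one node.

\paragraph{Restarts and Quadratic Growth.}
Restarted acceleration attains the rate $\sqrt{L/\alpha}$ \citep{necoara2019,fercoq2019}, and recent methods adapt to unknown growth \citep{jiang2026,kuruzov2026}.
\citet{chaudhry2026} use constants restricted to the trajectory of the algorithm.
These linear rates deteriorate when growth is weak in a single direction that the method has to traverse.
Without growth, the rate $1/t^3$ is attainable on $\ell_1$ balls up to logarithms \citep{martinez2026,loginov2026}, but this rate is sublinear.

\paragraph{Screening and Strict Complementarity.}
Safe screening removes variables using a dual bound \citep{ndiaye2017,atamturk2020}, and it can be applied on top of our certificates.
The usual identification argument waits until the gradient is known to within the complementarity margin.
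Without growth, the standard accelerated bound for reaching that accuracy is proportional to $L$, whereas our bound involves $\sqrt L$.
\citet{garber2020} combines strict complementarity with quadratic growth to analyze Frank--Wolfe methods on polytopes.
Our capped reward adapts a device that \citet{freund1985} used to find the always-active constraints of a linear system.

\paragraph{Cutting Planes and Level Methods.}
The center-of-gravity method converges linearly without growth, at a cost proportional to the full dimension \citep{nemirovsky1983}.
When a low-dimensional block is given in advance, an accelerated method can be nested inside a cutting-plane method \citep{gladin2021}, and the two costs then multiply.
Our inner solver builds on level methods \citep{lemarechal1995,lan2015}.
We take from \citet{obozov2026} the principle that an accelerated query yields either descent or a cut with a large margin, and our lower bound is a reduction to theirs.
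To our knowledge, the additive bound for unknown flat directions is new, as is the scheme that locates them.

\section{Preliminaries and Problem Formulation}

This section fixes notation, records two probabilistic facts, and states the relaxation and its dual.

\subsection{Notation}

Vector norms are Euclidean, matrix norms are spectral, and $[q]=\{1,\dots,q\}$.
For a subspace $V$, we write $\Pi_V$ for the orthogonal projection onto $V$, $B_V$ for its unit ball, and $\vol_V$ for its Lebesgue measure, with $\vol_{\{0\}}(\{0\})=1$.
All constants hidden in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Convex Geometry Background}

The first fact is Gr\"unbaum's inequality for log-concave densities \citep[Lemma~5.12]{lovasz2007}.
It says that every halfspace containing the mean has probability at least $1/\mathrm e$.

The second concerns a standard Gaussian vector $g\in\R^p$.
For unit vectors $a_1,\dots,a_t$ and any $x\in\R^p$,
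\begin{equation}\label{eq:sidak}
\mathbb P\big(|a_i^\top(g-x)|\le2\ \ \forall i\in[t]\big)\ \ge\ \mathrm e^{-\|x\|^2/2}\,(0.95)^t .
\end{equation}
For $x=0$, this follows from the inequality of \citet{sidak1967}, which bounds the probability from below by $\prod_i\mathbb P(|a_i^\top g|\le2)$.
For general $x$, use the identity $\mathbb P(g\in x+A)=\mathrm e^{-\|x\|^2/2}\,\mathbb E[1_A(g)\cosh(x^\top g)]$, which holds whenever $A=-A$.

\subsection{Sparse GLMs and Perspective Relaxations}

Let $X\in\R^{n\times p}$, let $F:\R^n\to\R$ be a convex differentiable loss, and put $f(\beta):=F(X\beta)$.
Given $\lambda_2,M>0$ and an integer $k\ge1$, the sparse GLM problem is
\[
\min\big\{f(\beta)+\lambda_2\|\beta\|^2:\ \|\beta\|_\infty\le M,\ \|\beta\|_0\le k\big\}.
\]
A BnB node is a partition $(\cJ_0,\cJ_1,\cJ_f)$ of $[p]$ with $|\cJ_1|\le k$.
Its perspective relaxation minimizes $f(\beta)+H(\beta,z)$, where
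\begin{equation}\label{eq:perspective}
\begin{gathered}
H(\beta,z):=\lambda_2\sum_{j\in[p]}\beta_j^2/z_j\quad\text{on the set}\\
\cD:=\big\{(\beta,z):\ z\in[0,1]^p,\ \one^\top z\le k,\ z_{\cJ_0}=0,\ z_{\cJ_1}=\one,\ |\beta_j|\le Mz_j\ \forall j\big\},
\end{gathered}
\end{equation}
with $0/0=0$ and $H=+\infty$ outside $\cD$.

\subsection{Composite Reformulation and Fenchel Duality}

With $G(\beta):=\min_zH(\beta,z)$, the primal and dual objectives are
\[
\Phi(\beta):=f(\beta)+G(\beta),\qquad \Psi(\zeta):=-F^*(-\zeta)-G^*(X^\top\zeta).
\]
Every value of $\Psi$ is at most $\Phi^\star:=\min\Phi$, and is therefore a safe lower bound for the node.
Let $l_x(\beta):=f(x)+\nabla f(x)^\top(\beta-x)$ be the tangent of $f$ at $x$.
Fenchel's equality gives $\Psi(-\nabla F(X\beta))=\min(l_\beta+G)$.
Hence the duality gap
\[
\gap(\beta):=\Phi(\beta)-\Psi(-\nabla F(X\beta))
\]
can be computed from $f(\beta)$ and $\nabla f(\beta)$.

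An \emph{iteration} consists of one gradient and at most two values of $f$, so it needs at most three products with $X$ or $X^\top$.
Auxiliary computations that do not evaluate $f$ are assumed to be exact and are not counted.

\section{A Linearly Convergent Framework without Quadratic Growth}

We work with a general regularizer that is described through auxiliary variables in $[0,1]$.

\begin{assumption}\label{as:basic}
The function $f$ is convex and differentiable, and $G(\beta)=\min_zH(\beta,z)$.
The function $H$ is proper, closed and convex, with a compact domain $\cD\subseteq\R^p\times\{z\in[0,1]^q:\one^\top z\le k\}$.
The set $\dom G$ has diameter at most $R>0$, and $\nabla f$ is $L$-Lipschitz on it, with $L>0$.
Vectors $v_1,\dots,v_q\in\R^p$ are given.
\end{assumption}

We write $V_\cW:=\operatorname{span}\{v_j:j\in\cW\}$ for $\cW\subseteq[q]$, and
\[
E(\beta,z):=f(\beta)+H(\beta,z)-\Phi^\star .
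\]
For \eqref{eq:perspective} we take $q=p$ and $R=2M\sqrt k$, and $v_j$ is the $j$th coordinate vector.
Any proper closed convex $G$ with compact domain fits the assumption if $z$ is fixed at $0$.

\subsection{Structural Geometry}

The following condition takes the place of quadratic growth.

\begin{assumption}[$(d,\nu)$-growth]\label{as:growth}
For some $d\ge0$ and $\nu>0$, there are a minimizer $(\beta^\star,z^\star)$ of $f+H$, a set $\cT\subseteq[q]$ with $|\cT|\le d$, and a number $\omega\in[0,R^2/k]$ such that, for all $(\beta,z)\in\cD$ and all $\cW\subseteq[q]$,
\begin{align}
\omega\sum_{j\notin\cT}\min\{z_j,1-z_j\}&\le\frac{E(\beta,z)}{\nu},\label{eq:G1}\\
\dist^2(\beta-\beta^\star,V_\cW)&\le\frac{E(\beta,z)}{\nu}+\omega\sum_{j\in\cT\setminus\cW}|z_j-z_j^\star|.\label{eq:G2}
\end{align}
\end{assumption}

We call the elements of $\cT$ \emph{ties}.
By \eqref{eq:G1}, only ties can be substantially fractional at a near-optimal point.
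By \eqref{eq:G2}, growth can fail only through movement of the ties, and no growth at all is required along $V_\cT$.
The condition is preserved when $\nu$ decreases.
Our algorithms never use $\cT$ or $\omega$.
Here are two examples; perspective relaxations are treated in Section~\ref{sec:glm}.

\begin{proposition}\label{prop:examples}
Let Assumption~\ref{as:basic} hold, and let $\beta^\star$ minimize $\Phi$.
\begin{enumerate}[label=(\roman*)]
\item If $\Phi(\beta)-\Phi^\star\ge\frac\alpha2\|\beta-\beta^\star\|^2$ on $\dom G$ for some $\alpha>0$, then $(0,\alpha/2)$-growth holds.
\item Let $H(\beta,z)=c^\top z$ on $\{\beta=\sum_jz_jx_j,\ z\ge0,\ \one^\top z=1\}$, with $k=1$ and $v_j=x_j-x_1$. Every polyhedral $G$ with compact domain has this form. Put $\pi_j=c_j+\nabla f(\beta^\star)^\top x_j$, and let $\Delta>0$. If at most $d$ indices satisfy $\pi_j<\min_i\pi_i+\Delta$, then $(d,\Delta/R^2)$-growth holds.
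\end{enumerate}
\end{proposition}

Appendix~\ref{app:examples} contains the proof.

\subsection{Primal--Dual Error Bounds}

A standard estimate turns primal accuracy into a certificate.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{as:basic}, if $\Phi(\beta)-\Phi^\star\le t^2LR^2$ for some $t\in(0,1]$, then $\gap(\beta)\le2tLR^2$.
\end{lemma}

The square root in this estimate costs only a factor of two in a linear rate.
Theorem~3.12 of \citet{liu2026} asserts more: a fixed number of iterations contracts the gap from every starting point.
This can fail when the optimal $z$ is fractional, because $\Psi$ can then have a kink at its maximizer.

\begin{proposition}\label{prop:counter}
There is a least squares instance of \eqref{eq:perspective}, with $p=2$ and invertible $X$, on which the proximal gradient iterates $\beta^t$ with stepsize $1/L$ satisfy $\sup_{\beta^0\in\dom G\setminus\{\beta^\star\}}\gap(\beta^t)/\gap(\beta^0)=\infty$ for every $t\ge1$.
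\end{proposition}

Both statements are proved in Appendix~\ref{app:gap}.

\subsection{Linear Convergence via Restarts}

A near-optimal point may be integral at a tie, in which case it does not reveal that flat direction.
We therefore reward fractional coordinates.
For $\xi>0$ and an integer $m\ge1$, define the concave functions
\[
\phi(z):=\sum_{j\in[q]}\min\{z_j,\,1-z_j,\,\xi\},\qquad \psi(z):=\min\Big\{1,\frac{\phi(z)}{m\xi}\Big\}.
\]
If no point of a convex set collects the full reward, then the set is thin outside $m$ coordinates.

\begin{lemma}\label{lem:thin}
Let $\xi\le1/2$, and let $Z\subseteq[0,1]^q$ be a nonempty compact convex set on which $\phi\le m\xi$.
Let $\bar z$ maximize $\phi$ over $Z$, and put $\cW=\{j:\xi\le\bar z_j\le1-\xi\}$.
Then $|\cW|\le m$, and $\sum_{j\notin\cW}|z_j-z_j'|\le2m\xi$ for all $z,z'\in Z$.
\end{lemma}

The proof is in Appendix~\ref{app:restart}.
We will apply the lemma to a sublevel set of a lower model of the objective.
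That set contains the unknown minimizer, and maximizing $\phi$ over it needs no evaluation of $f$.

The scheme keeps a center $\bar\beta$, an accuracy $\delta$, and a working set $\cW$ with $|\cW|\le m$.
They satisfy
\begin{equation}\label{eq:invariant}
\Phi(\bar\beta)-\Phi^\star\le\delta,\qquad \dist(\beta^\star-\bar\beta,V_\cW)\le r:=\sqrt{17\delta/\nu}.
\end{equation}
An inner solver is applied to the rewarded problem, defined by
\[
\tilde H(\beta,z):=H(\beta,z)-\tfrac\delta8\psi(z),\qquad \tilde G(\beta):=\min_z\tilde H(\beta,z),\qquad \tilde\Phi:=f+\tilde G .
\]
The function $\tilde G$ is closed and convex, and $G-\delta/8\le\tilde G\le G$.

\begin{assumption}\label{as:solver}
As long as \eqref{eq:invariant} has held at every call, the inner solver returns a point $(\hat\beta,\hat z)\in\cD$, a finite convex function $\ell\le f$, and a closed convex set $\cC$ containing $\beta^\star$ and $\hat\beta$, such that
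\begin{equation}\label{eq:certificate}
f(\hat\beta)+\tilde H(\hat\beta,\hat z)\ \le\ \min_{\cC}\,(\ell+\tilde G)+\delta/32 .
\end{equation}
\end{assumption}

Algorithm~\ref{alg:restart} states the scheme.
Its variable $\gamma$ is a running guess for $\omega$.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{Restarts with a reward for fractional solutions}\label{alg:restart}
\KwData{integers $m,S\ge1$, a number $\nu\in(0,L]$, a point $x^0\in\dom G$}
$\bar\beta\gets\arg\min_\beta\{l_{x^0}(\beta)+G(\beta)+\frac L2\|\beta-x^0\|^2\}$\;
$\delta\gets LR^2$,\quad $\gamma\gets R^2/k$,\quad $\cW\gets\emptyset$\;
\While{fewer than $S$ restarts have been made}{
 $\xi\gets\delta/(\nu m\gamma)$, and call the inner solver to obtain $(\hat\beta,\hat z)$, $\ell$, $\cC$\;
 \eIf{$\psi(\hat z)\ge1/2$}{
  $\gamma\gets\gamma/2$\;
 }{
  $\cK\gets\{(\beta,z):\ \beta\in\cC,\ \ell(\beta)+H(\beta,z)\le f(\hat\beta)+H(\hat\beta,\hat z)\}$\;
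  let $\bar z$ be the $z$-part of a maximizer of $\phi(z)$ over $\cK$\;
  restart with $\cW\gets\{j:\xi\le\bar z_j\le1-\xi\}$,\quad $\bar\beta\gets\hat\beta$,\quad $\delta\gets\delta/4$\;
 }
}
\KwRet{$\bar\beta$}
\end{algorithm}

\begin{theorem}\label{thm:restart}
Let Assumptions~\ref{as:basic}, \ref{as:growth} and~\ref{as:solver} hold, with $\nu\le L$ and $m\ge4d$.
Then Algorithm~\ref{alg:restart} maintains \eqref{eq:invariant} and $|\cW|\le m$, and it calls the inner solver at most $3S$ times.
Its output satisfies
\[
\Phi(\bar\beta)-\Phi^\star\le4^{-S}LR^2\qquad\text{and}\qquad\gap(\bar\beta)\le2^{1-S}LR^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:restart}.

\subsection{An Inner Solver with Additive Cost}

By \eqref{eq:invariant}, the minimizer lies in a tube of radius $r$ around the affine space $\bar\beta+V_\cW$.
Algorithm~\ref{alg:level} is an accelerated level method whose centers come from a distribution that is uniform along this space and Gaussian across it.
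It keeps two objects from call to call.
The model $\ell$ is the maximum of all tangents computed so far, including $l_{x^0}$.
The set $\cC$ is the intersection of $\dom G$ with the tubes $\{\beta:\dist(\beta-\bar\beta,V_\cW)\le r\}$ of the current call and of all earlier calls.
We abbreviate $\varphi:=\ell+\tilde G$ and $V:=V_\cW$.
For the current level $\Lambda$ and the current model, we write
\[
\cL:=\{\beta\in\cC:\varphi(\beta)\le\Lambda\}.
\]
One pass through the outer loop is called a \emph{stage}.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\caption{Level method on a tube}\label{alg:level}
$u\gets\bar\beta$\;
\While{$\tilde\Phi(u)-\min_\cC\varphi>\delta/32$}{
 $\eta\gets\frac14(\tilde\Phi(u)-\min_\cC\varphi)$,\quad $\Lambda\gets\tilde\Phi(u)-2\eta$,\quad $\rho\gets\sqrt{m\eta/L}$,\quad $\cP\gets\R^p$\;
 let $\mu$ be the law of $\bar\beta+v+\frac\rho2g$, where $v$ is uniform on $\Pi_V(\cL-\bar\beta)+rB_V$ and $g$ is an independent standard Gaussian vector in $\R^p$\;
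 \While{$\tilde\Phi(u)>\Lambda+\eta$}{
  let $c$ be the mean of $\mu$ conditioned on $\cP$, and let $w$ be its projection onto $\cC$\;
  $x\gets(1-\frac1m)u+\frac1mw$,\quad $\ell\gets\max\{\ell,l_x\}$\;
  \lIf{$\min_\cC\varphi\ge\Lambda-\eta$}{\textbf{break}}
  let $w'$ be the projection of $c$ onto $\cL$\;
  \lIf{$\|w'-c\|\le\rho$}{$u\gets(1-\frac1m)u+\frac1mw'$\quad(descent step)}
  \lElse{$\cP\gets\cP\cap\{\beta:(c-w')^\top(\beta-c)\le0\}$\quad(cut)}
 }
}
\KwRet{$\hat\beta=u$, a minimizer $\hat z$ of $\tilde H(u,\cdot)$, $\ell$ and $\cC$}
\end{algorithm}

\begin{proposition}\label{prop:level}
Let Assumptions~\ref{as:basic} and~\ref{as:growth} hold, with $\nu\le L$ and $m\ge4d$.
When used within Algorithm~\ref{alg:restart}, Algorithm~\ref{alg:level} satisfies Assumption~\ref{as:solver}.
The whole run takes at most $C_0S\big(m+L/(\nu m)\big)$ iterations, where $C_0$ is an absolute constant.
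\end{proposition}

The proof is in Appendix~\ref{app:level}.
A single call may make many cuts, because the tube can be much longer than it is wide.
The proof charges the cuts of all calls to one volume potential, which survives the changes of $\cW$.
This is why only one factor of $\log(1/\epsilon)$ appears.

\subsection{Restart without Knowing the Geometry}

The choice $\nu=L/m^2$ leaves $m$ as the only parameter, and the duality gap tells us when $m$ is large enough.
Given $\epsilon\in(0,LR^2]$, set $S=\lceil\log_2(2LR^2/\epsilon)\rceil$.
For $m=1,2,4,\dots$, run Algorithms~\ref{alg:restart} and~\ref{alg:level} from scratch with $\nu=L/m^2$, and abort the run if it exceeds $2C_0Sm$ iterations.
Stop at the first output whose gap is at most $\epsilon$.

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{as:basic}, and for every pair $(d,\nu)$ satisfying Assumption~\ref{as:growth}, this procedure returns $\beta$ and $\zeta=-\nabla F(X\beta)$ with $\Phi(\beta)-\Psi(\zeta)\le\epsilon$ after
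\[
\cO\left(\Big(1+d+\sqrt{L/\nu}\Big)\log\frac{2LR^2}{\epsilon}\right)
\]
iterations.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
By Proposition~\ref{prop:examples}(i), the case $d=0$ recovers the rate $\sqrt{L/\alpha}$ when the minimizer is unique.
If it is not unique, alternating with a standard restarted method retains the better of the two bounds.
By Proposition~\ref{prop:examples}(ii), a polyhedral regularizer with compact domain gives the rate $1+d+\sqrt{LR^2/\Delta}$ for every smooth convex loss.

\section{Application to Sparse GLMs}\label{sec:glm}

We now compute $d$ and $\nu$ for the perspective relaxation, describe a second inner solver, and state the resulting guarantees.

\subsection{Geometric Properties of the Perspective Regularizer}

Fix a node and a minimizer $\beta^\star$ of its relaxation.
The \emph{score} of feature $j$ is
\[
h_j:=\max_{|t|\le M}\big\{-\nabla_jf(\beta^\star)\,t-\lambda_2t^2\big\}\ \ge0 .
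\]
Up to scaling, these are the Huber values in the formula of \citet{liu2026} for $G^*$.
Let $h_{(i)}$ be the $i$th largest score in $\cJ_f$, with $h_{(0)}=\infty$ and $h_{(i)}=0$ for $i>|\cJ_f|$.
Put $\bar k=k-|\cJ_1|$.
A \emph{threshold} is a real number $\tau$ with $h_{(\bar k+1)}\le\tau\le h_{(\bar k)}$.
For $\theta\in(0,1]$, define
\[
d_\theta:=\min_{\text{thresholds }\tau}\big|\{j\in\cJ_f:\ |h_j-\tau|<\theta\tau\}\big| .
\]
Features that are clearly selected or clearly rejected do not count toward $d_\theta$, so it can be much smaller than $k$.
The margin is relative, so a small threshold does no harm.

\begin{proposition}\label{prop:perspective}
For every convex differentiable loss, every node and every $\theta\in(0,1]$, the relaxation \eqref{eq:perspective} satisfies $(d_\theta,\theta\lambda_2/4)$-growth.
\end{proposition}

The proof is in Appendix~\ref{app:perspective}.
No comparable bound holds for $\alpha$.
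For example, take $p=2$, $k=1$, $M=2$, $\lambda_2=1/2$ and
\[
f(\beta)=\tfrac12(\beta_1+\beta_2-2)^2+\tfrac{s^2}2(\beta_1-\beta_2)^2,\qquad 0<s\le1 .
\]
The minimizer is $(\frac12,\frac12)$, and moving along $(1,-1)$ shows that $\alpha\le2s^2$.
On the other hand, $L=2$ and $d_\theta\le2$ for all $s$.

\subsection{A Block-Preconditioned Inner Solver}

Algorithm~\ref{alg:level} treats the loss as a black box.
If columns of $X$ can be read, the losses of \citet{liu2026} admit a simpler solver.

\begin{assumption}\label{as:loss}
There are constants $0<\sigma_F\le L_F$ such that $\nabla F$ is $L_F$-Lipschitz on $X\dom G$ and $f(\beta)-l_{\beta^\star}(\beta)\ge\frac{\sigma_F}2\|X(\beta-\beta^\star)\|^2$ on $\dom G$.
We set $L=L_F\|X\|^2$.
\end{assumption}

This holds for every locally smooth, strictly convex and firmly convex loss.
It places no rank condition on $X$, and $\sigma_F=L_F$ for least squares.
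Define
\begin{gather*}
Q(w):=2L_F\|X_\cW w_\cW\|^2+2L\|w_{[p]\setminus\cW}\|^2,\qquad B:=8L_F/\sigma_F+102L/\nu,\\
\cC:=\{\beta\in\dom G:\ Q(\beta-\bar\beta)\le B\delta\},
\end{gather*}
where $X_\cW$ consists of the columns indexed by $\cW$.
We run the accelerated method of \citet{tseng2008} in the seminorm $\sqrt Q$.
Put $a_i=i/2$, $A_i=i(i+1)/4$ and $u_0=w_0=\bar\beta$.
For $i=1,\dots,N:=\lceil8\sqrt B\rceil$, let
\begin{equation}\label{eq:block}
x_i=\frac{A_{i-1}u_{i-1}+a_iw_{i-1}}{A_i},\qquad w_i\in\arg\min_{\cC}\chi_i,\qquad u_i=\frac{A_{i-1}u_{i-1}+a_iw_i}{A_i},
\end{equation}
where $\chi_i(\beta):=\frac12Q(\beta-\bar\beta)+\sum_{j\le i}a_jl_{x_j}(\beta)+A_i\tilde G(\beta)$.
The solver returns $\hat\beta=u_N$, a minimizer $\hat z$ of $\tilde H(u_N,\cdot)$, the affine function $\ell=A_N^{-1}\sum_ja_jl_{x_j}$, and $\cC$.

\begin{proposition}\label{prop:block}
Under Assumption~\ref{as:loss}, the solver \eqref{eq:block} satisfies Assumption~\ref{as:solver} with $N$ iterations per call.
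\end{proposition}

The proof is in Appendix~\ref{app:block}.
This solver computes no conditional means and stores only one affine model.
Its metric is diagonal except for the block $X_\cW^\top X_\cW$, which has order at most $m$ and is formed once per restart.

\subsection{Convergence Guarantees and Optimality}

\begin{theorem}\label{thm:glm}
Consider any node, and let $R=2M\sqrt k$ and $\epsilon\in(0,LR^2]$.
\begin{enumerate}[label=(\roman*)]
\item For every convex loss such that $\nabla f$ is $L$-Lipschitz on $\dom G$, the procedure of Theorem~\ref{thm:main} certifies a gap of $\epsilon$ in
\[
\cO\left(\min_{0<\theta\le1}\Big\{1+d_\theta+\sqrt{L/(\theta\lambda_2)}\Big\}\,\log\frac{2LR^2}\epsilon\right)\ \text{iterations.}
\]
\item Let Assumption~\ref{as:loss} hold, and let $m\ge4d_\theta$ and $\nu=\min\{L,\theta\lambda_2/4\}$. Then Algorithm~\ref{alg:restart} with the solver \eqref{eq:block} certifies a gap of $\epsilon$ in
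\[
\cO\left(\sqrt{L_F/\sigma_F+L/(\theta\lambda_2)}\ \log\frac{2LR^2}\epsilon\right)\ \text{iterations.}
\]
\end{enumerate}
\end{theorem}

Part~(i) combines Proposition~\ref{prop:perspective} with Theorem~\ref{thm:main}.
Part~(ii) combines it with Proposition~\ref{prop:block} and Theorem~\ref{thm:restart}, for $S=\lceil\log_2(2LR^2/\epsilon)\rceil$.
For least squares and $\theta=1/2$, part~(ii) gives the accelerated rate of ordinary ridge regression at every node.
Table~\ref{tab:rates} compares the bounds.

\begin{table}[!ht]
\centering
\caption{Iterations per constant-factor reduction of the gap bound for the perspective relaxation, up to absolute constants. Here $d=d_{1/2}$ and $L\ge\lambda_2$.}\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Requirement beyond smoothness & Iterations\\
\midrule
\citet{liu2026}, as stated & strictly and firmly convex loss & $\sqrt{\kappa L/(\alpha\sigma)}$\\
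Restarted acceleration & quadratic growth & $1+\sqrt{L/\alpha}$\\
Center of gravity & none & $p$\\
Theorem~\ref{thm:glm}(i) & none & $d+\sqrt{L/\lambda_2}$\\
Theorem~\ref{thm:glm}(ii) & least squares, block of order $4d$ & $\sqrt{L/\lambda_2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:lower}
Fix an integer $d\ge0$ and numbers $M>0$, $L\ge2\lambda_2>0$ and $\theta\in(0,1]$, and let $\epsilon$ be sufficiently small.
Consider a possibly randomized algorithm that accesses $f$ only through values and gradients.
Suppose that it returns an $\epsilon$-optimal point with probability at least $2/3$ on every root relaxation with convex $L$-smooth $f$ and $d_\theta\le d$.
Then its worst-case expected number of queries is $\Omega\big((d+\sqrt{L/\lambda_2})\log(1/\epsilon)\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}, and the values of $p$ and $k$ in it do not depend on $\epsilon$.
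Thus the dependence of Theorem~\ref{thm:main} on $d$, $L/\nu$ and $\epsilon$ is optimal.
The same holds for Theorem~\ref{thm:glm}(i) with $\theta$ fixed.

\section{Conclusion}\label{sec:conclusion}

Linear convergence of safe lower bounds for sparse GLMs does not require quadratic growth.
The rate is set by the ridge parameter, and each feature near the selection threshold adds a constant number of gradient evaluations per halving of the gap bound.
A reward for fractional solutions locates the flat directions at no extra order of cost.

These are bounds on iteration counts.
Algorithm~\ref{alg:level} uses exact means of log-concave distributions, and both solvers use convex subproblems that cost more than the log-linear proximal step of \citet{liu2026}.
We have not optimized the constants or run experiments.
Our general theorem assumes that $\dom G$ is compact, as it is for every perspective relaxation.
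Finally, the lower bound lets $k$ grow with $L/\lambda_2$, and we do not claim optimality for a fixed small $k$.

\appendix
\section{Proofs}

We use one consequence of optimality several times.
A minimizer $(\beta^\star,z^\star)$ of $f+H$ also minimizes $J(\beta,z):=\nabla f(\beta^\star)^\top\beta+H(\beta,z)$, and
\begin{equation}\label{eq:split}
E(\beta,z)=\big[f(\beta)-l_{\beta^\star}(\beta)\big]+\big[J(\beta,z)-J(\beta^\star,z^\star)\big],
\end{equation}
where both brackets are nonnegative.

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

For (i), take $\cT=\emptyset$ and $\omega=0$, and use $E(\beta,z)\ge\Phi(\beta)-\Phi^\star$.

For (ii), take $\cT=\{j:\pi_j<\min_i\pi_i+\Delta\}$ and $\omega=R^2$.
Here $J=\pi^\top z$ on $\cD$, so $z^\star$ vanishes outside $\cT$.
By \eqref{eq:split}, $E\ge\Delta\sum_{j\notin\cT}z_j$, which gives \eqref{eq:G1}.
Next, $\beta-\beta^\star=\sum_j(z_j-z_j^\star)v_j$ with $\|v_j\|\le R$.
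Hence $\dist(\beta-\beta^\star,V_\cW)$ is at most $R\sum_{j\notin\cW}|z_j-z_j^\star|$, and it is also at most $R$.
Multiplying these two bounds gives
\[
\dist^2(\beta-\beta^\star,V_\cW)\le R^2\Big(\frac E\Delta+\sum_{j\in\cT\setminus\cW}|z_j-z_j^\star|\Big),
\]
which is \eqref{eq:G2}.\qed

\subsection{Proofs of Lemma~\ref{lem:gap} and Proposition~\ref{prop:counter}}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $w$ minimize $l_\beta+G$.
By smoothness of $f$ and convexity of $G$,
\[
\Phi^\star\le\Phi\big((1-t)\beta+tw\big)\le\Phi(\beta)-t\gap(\beta)+t^2LR^2/2 .
\]
Rearranging gives $\gap(\beta)\le\frac32tLR^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take the root node with $X=\operatorname{diag}(1,2)$, $F(x)=\frac12\|x-(3,3)\|^2$, $k=1$, $M=3$ and $\lambda_2=1/2$.
Then $L=4$, $G(\beta)=\frac12\|\beta\|_1^2$ on $\{\|\beta\|_1\le3\}$, and $\beta^\star=(1,1)$.
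For $\beta=\beta^\star+w$ with $w$ small, put $u=-\nabla f(\beta)=(2-w_1,\,2-4w_2)$ and $\bar u=\max\{u_1,u_2\}$.
Since $G^*(u)=\bar u^2/2$,
\[
\gap(\beta)=G(\beta)+G^*(u)-u^\top\beta=\tfrac12(\beta_1+\beta_2-\bar u)^2+\textstyle\sum_j\beta_j(\bar u-u_j).
\]
Start from $w^0=s(4,1)$ with small $s>0$.
Then $u_1=u_2$, and $\gap(\beta^0)=81s^2/2$.
A proximal gradient step from $w$ to $w'$ solves $5w_1'+w_2'=3w_1$ and $w_1'+5w_2'=0$.
Thus $w^t=4s(5/8)^t(1,-1/5)$ for $t\ge1$, and
\[
\gap(\beta^t)\ge u_2-u_1=\tfrac{36}5\,s\,(5/8)^t .
\]
The ratio of the two gaps tends to infinity as $s\downarrow0$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:thin} and Theorem~\ref{thm:restart}}\label{app:restart}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Each $j\in\cW$ contributes $\xi$ to $\phi(\bar z)$, so $|\cW|\le m$.
For $j\notin\cW$, there is a unique $o_j\in\{0,1\}$ with $|\bar z_j-o_j|<\xi\le1/2$.
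Near $\bar z_j$, the $j$th term of $\phi$ equals $|z_j-o_j|$, which is affine on $[0,1]$.
The terms with $j\in\cW$ are concave and nonnegative.
For $z\in Z$ and small $t>0$, it follows that
\[
\phi(\bar z)\ge\phi\big((1-t)\bar z+tz\big)\ge(1-t)\phi(\bar z)+t\sum_{j\notin\cW}|z_j-o_j| .
\]
Therefore $\sum_{j\notin\cW}|z_j-o_j|\le\phi(\bar z)\le m\xi$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
We show by induction that \eqref{eq:invariant}, $|\cW|\le m$ and $\gamma\ge\omega/2$ hold throughout.
The first center satisfies
\begin{equation}\label{eq:init}
\Phi(\bar\beta)\le\min(l_{x^0}+G)+LR^2/2\le\Phi^\star+\delta/2 .
\end{equation}
Initially, $r\ge R$ because $\nu\le L$, and $\gamma\ge\omega$.

Now consider a call.
Bounding the minimum in \eqref{eq:certificate} by its value at $\beta^\star$ gives
\begin{equation}\label{eq:accuracy}
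E(\hat\beta,\hat z)\le\delta/8+\delta/32\le\delta/4 .
\end{equation}

\emph{Case 1: $\psi(\hat z)\ge1/2$.}
Then $\phi(\hat z)\ge m\xi/2$.
The ties contribute at most $d\xi\le m\xi/4$ to this sum, so the other coordinates contribute at least $m\xi/4$.
By \eqref{eq:G1} and \eqref{eq:accuracy},
\[
\omega m\xi/4\le\delta/(4\nu)=\gamma m\xi/4 .
\]
Hence $\omega\le\gamma$, and $\gamma\ge\omega/2$ still holds after $\gamma$ is halved.
The center, $\delta$ and $\cW$ do not change.

\emph{Case 2: $\psi(\hat z)<1/2$.}
The set $\cK$ is compact and convex.
Since $\ell\le f$, it contains both $(\hat\beta,\hat z)$ and $(\beta^\star,z^\star)$.
For $(\beta,z)\in\cK$, inequality \eqref{eq:certificate} gives
\[
f(\hat\beta)+H(\hat\beta,\hat z)-\tfrac\delta8\psi(\hat z)\le f(\hat\beta)+H(\hat\beta,\hat z)-\tfrac\delta8\psi(z)+\tfrac\delta{32}.
\]
Thus $\psi(z)<3/4$, and so $\phi(z)\le m\xi$ on $\cK$.
We claim that the new working set satisfies
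\[
|\cW|\le m\qquad\text{and}\qquad\sum_{j\in\cT\setminus\cW}|\hat z_j-z_j^\star|\le2m\xi .
\]
If $\xi\le1/2$, this is Lemma~\ref{lem:thin} applied to the projection of $\cK$ onto the $z$-variables.
If $\xi>1/2$, then $\cW=\emptyset$ and the sum is at most $d\le2m\xi$.
Now \eqref{eq:G2}, \eqref{eq:accuracy} and $\omega\le2\gamma$ give
\[
\dist^2(\hat\beta-\beta^\star,V_\cW)\le\frac\delta{4\nu}+4\gamma m\xi=\frac{17}\nu\cdot\frac\delta4 .
\]
Together with \eqref{eq:accuracy}, this is \eqref{eq:invariant} after the restart.

\emph{Number of calls.}
In Case~1 we have $m\xi/2\le\phi(\hat z)\le k$, that is, $\gamma\ge\delta/(2k\nu)$.
At the $i$th occurrence of this case, $\gamma=2^{1-i}R^2/k$ and $\delta\ge4^{1-S}LR^2$.
Since $\nu\le L$, this forces $2^{i-1}\le2\cdot4^{S-1}$, so $i\le2S$.
This count does not use Assumption~\ref{as:growth}.
Case~2 occurs $S$ times, so there are at most $3S$ calls.
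At the end $\delta=4^{-S}LR^2$, and Lemma~\ref{lem:gap} with $t=2^{-S}$ bounds the gap.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}\label{app:level}

We argue by induction over the calls, together with the proof of Theorem~\ref{thm:restart}.
If \eqref{eq:invariant} has held so far, then $\beta^\star\in\cC$.
The center $\bar\beta$ also lies in $\cC$: it lies in its own tube, and after a restart it is a point of the previous set $\cC$.
By convexity, $u$ and $x$ stay in $\cC$.
The stopping rule is \eqref{eq:certificate}, so Assumption~\ref{as:solver} holds for every call that terminates.
Steps 1--3 prove termination, and Steps 4--6 bound the total cost.

\paragraph{Step 1: descent steps.}
Consider a descent step from $u$ to $u'$.
Since $w'\in\cC$ and projections are nonexpansive, $\|w'-w\|\le\|w'-c\|\le\rho$.
Hence $\|u'-x\|\le\rho/m$.
The function $l_x+\tilde G$ is convex, is at most $\tilde\Phi(u)$ at $u$, and is at most $\Lambda$ at $w'$.
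By smoothness,
\[
\tilde\Phi(u')\le\Big(1-\frac1m\Big)\tilde\Phi(u)+\frac\Lambda m+\frac{L\rho^2}{2m^2}
=\Big(1-\frac1m\Big)\tilde\Phi(u)+\frac1m\Big(\Lambda+\frac\eta2\Big).
\]
So each descent step reduces $\tilde\Phi(u)-\Lambda-\eta/2$ by the factor $1-1/m$ or better.
This quantity starts at $3\eta/2$, and the stage ends once it is at most $\eta/2$.
Therefore $\tilde\Phi(u)$ never increases, and a stage contains at most $2m$ descent steps.

\paragraph{Step 2: stages.}
At the start of every call,
\begin{equation}\label{eq:modelbound}
\min_\cC(\ell+G)\ge\Phi^\star-\delta .
\end{equation}
For the first call this follows from \eqref{eq:init}.
At the end of a call,
\[
\min_\cC(\ell+G)\ge\min_\cC\varphi\ge\tilde\Phi(u)-\delta/32\ge\Phi^\star-\delta/4 .
\]
Since $\ell$ only grows and $\cC$ only shrinks, \eqref{eq:modelbound} holds at the next call.

By \eqref{eq:invariant} and \eqref{eq:modelbound}, we have $\Phi^\star-2\delta\le\min_\cC\varphi\le\tilde\Phi(u)\le\Phi^\star+\delta$ throughout a call.
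A completed stage reduces $\tilde\Phi(u)-\min_\cC\varphi$ from $4\eta$ to at most $3\eta$.
As $3(3/4)^{16}<1/32$, a call has at most $16$ stages.
In each of them,
\begin{equation}\label{eq:ranges}
\eta>\delta/128,\qquad \Phi^\star-2\delta\le\Lambda\le\Phi^\star+\delta .
\end{equation}

\paragraph{Step 3: cuts.}
For a nonempty compact convex set $A\subset\R^p$, define
\[
\size(A):=\frac{\vol_V(\Pi_VA+rB_V)}{\vol_V(rB_V)}\ \ge1 .
\]
This quantity is monotone under inclusion and invariant under translation.

Fix a stage, and let $\cL_0$ be its initial level set.
Consider the beginning of an iteration of this stage, with level set $\cL\subseteq\cL_0$ and with $t$ cuts made so far.
At this moment $\min_\cC\varphi<\Lambda-\eta$, so $\cL$ is nonempty.
The law $\mu$ is a convolution of log-concave laws, so it has a log-concave density.
The same is true of its restriction to $\cP$.
Every cut passes through the conditional mean, so Gr\"unbaum's inequality gives
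\[
\mu(\cP)\le(1-1/\mathrm e)^t .
\]

We now bound $\mu(\cP)$ from below.
Write the $i$th cut as $a_i^\top(\beta-c_i)\le0$ with $\|a_i\|=1$.
When this cut was made, $c_i$ was at distance more than $\rho$ from the level set, and $a_i$ pointed from its projection to $c_i$.
Level sets only shrink during a stage, so
\[
a_i^\top(\beta-c_i)\le-\rho\qquad\text{for all }\beta\in\cL\text{ and }i\in[t].
\]
Take any $v\in\Pi_V(\cL-\bar\beta)+rB_V$.
Because $\cL$ lies in the current tube, some $\beta\in\cL$ satisfies $\|\bar\beta+v-\beta\|^2\le2r^2$.
The point $Y=\bar\beta+v+\frac\rho2g$ lies in $\cP$ whenever $|a_i^\top(Y-\beta)|\le\rho$ for all $i$.
By \eqref{eq:sidak} with $x=2(\beta-\bar\beta-v)/\rho$, this event has probability at least $\mathrm e^{-4r^2/\rho^2}(0.95)^t$.
Averaging over $v$ gives
\[
\mu(\cP)\ge\frac{\size(\cL)}{\size(\cL_0)}\,\mathrm e^{-4r^2/\rho^2}(0.95)^t .
\]
We have $(1-1/\mathrm e)/0.95<2/3$.
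By \eqref{eq:ranges}, $4r^2/\rho^2=68\delta L/(\nu m\eta)\le\Gamma:=8704L/(\nu m)$.
Combining the two bounds on $\mu(\cP)$ yields
\begin{equation}\label{eq:cuts}
1\le\size(\cL)\le\mathrm e^{\Gamma}(2/3)^t\size(\cL_0).
\end{equation}
In particular, $t$ is bounded. With Steps 1 and 2, this shows that every call terminates.

\paragraph{Step 4: one potential for all stages.}
For the analysis, define
\[
\cU:=\{\beta\in\cC:\ \ell(\beta)+G(\beta)\le\Phi^\star+2\delta\}.
\]
This set contains $\beta^\star$, does not depend on the reward, and only shrinks during the run.
Let $\cU_0$ and $\cU_1$ be its values at the start and at the end of a stage.
By \eqref{eq:ranges} and $G\le\tilde G+\delta/8$, we have $\cL_0\subseteq\cU_0$.

The last iteration of a stage is not a cut.
So at the beginning of that iteration, \eqref{eq:cuts} holds with $t$ equal to the total number of cuts in the stage.
At the same moment, some $\beta^\circ\in\cC$ has $\varphi(\beta^\circ)<\Lambda-\eta$.
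On $\cU$ we have $\varphi\le\Phi^\star+2\delta\le\Lambda+512\eta$, by \eqref{eq:ranges}.
Convexity of $\varphi$ then gives
\[
\tfrac{512}{513}\beta^\circ+\tfrac1{513}\,\cU\subseteq\cL .
\]
Since $\dim V\le m$, it follows that $\size(\cU)\le513^m\size(\cL)$.
Together with \eqref{eq:cuts}, $\cU_1\subseteq\cU$ and $\cL_0\subseteq\cU_0$, this gives
\begin{equation}\label{eq:potential}
t\ln\tfrac32\le\ln\size(\cU_0)-\ln\size(\cU_1)+\Gamma+m\ln513 .
\end{equation}

\paragraph{Step 5: restarts.}
A restart replaces $(V,r)$ by $(V',r/2)$ in the definition of $\size$.
We show that this increases $\size(\cU)$ by a factor of at most $7^m$.

Just before the restart, choose a maximal subset of $\Pi_V(\cU-\bar\beta)$ whose pairwise distances exceed $2r$, and let $K$ be its cardinality.
The balls of radius $r$ in $V$ around its points are disjoint, so $K\le\size(\cU)$.
By maximality, and because $\cU$ lies in the old tube, $\cU$ is covered by $K$ balls of $\R^p$ of radius $\sqrt5\,r\le3r$.
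Hence $\Pi_{V'}\cU+\frac r2B_{V'}$ is covered by $K$ balls of $V'$ of radius $7r/2$.
Since $\dim V'\le m$, the new size is at most $7^mK$.

\paragraph{Step 6: summation.}
There are at most $3S$ calls, and hence at most $48S$ stages.
The potential $\ln\size(\cU)$ is nonnegative, and it starts at zero because $V=\{0\}$ initially.
Summing \eqref{eq:potential} over all stages and using Step~5, we find that the total number of cuts is at most
\[
\frac{48S(\Gamma+m\ln513)+Sm\ln7}{\ln(3/2)} .
\]
By Step~1, there are at most $48S(2m+1)$ other iterations.
The initialization and the values $f(\bar\beta)$ cost $\cO(S)$ more.
The total is $\cO\big(S(m+L/(\nu m))\big)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every run is well defined even if $m$ is too small, because $\cC$ always contains $\bar\beta$ and $\cK$ always contains $(\hat\beta,\hat z)$.
The bound of $3S$ calls holds for every $m$.
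So the run with parameter $m$ ends after $\cO(Sm)$ iterations, including the test of the gap.

Suppose that $m\ge\max\{4d,\sqrt{L/\nu}\}$.
Then $L/m^2\le\min\{\nu,L\}$, so $(d,L/m^2)$-growth holds.
By Proposition~\ref{prop:level}, the run needs at most $2C_0Sm$ iterations and is not aborted.
By Theorem~\ref{thm:restart}, its output has gap at most $2^{1-S}LR^2\le\epsilon$.
The procedure therefore stops with $m\le2\max\{1,4d,\sqrt{L/\nu}\}$.
The costs of the runs form a geometric series, and summing it gives the bound.\qed

\subsection{Proof of Proposition~\ref{prop:perspective}}\label{app:perspective}

Let $(\beta^\star,z^\star)$ be optimal, and put $u=-\nabla f(\beta^\star)$.
Let $b_j\in[-M,M]$ attain the maximum that defines $h_j$.
By strong convexity,
\begin{equation}\label{eq:scalar}
\lambda_2t^2-u_jt\ge\lambda_2(t-b_j)^2-h_j\qquad\text{for }|t|\le M,
\end{equation}
with equality at $t=b_j$.
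Taking $t=0$ shows that $\lambda_2b_j^2\le h_j$.

For $(\beta,z)\in\cD$, write $\beta_j=z_jt_j$ with $|t_j|\le M$.
Then $J(\beta,z)=\sum_jz_j(\lambda_2t_j^2-u_jt_j)$.
Since $(\beta^\star,z^\star)$ minimizes $J$, inequality \eqref{eq:scalar} shows that $\beta_j^\star=z_j^\star b_j$ and that $z^\star$ maximizes $h^\top z$ over the feasible $z$.

Let $\tau$ be a threshold that attains $d_\theta$.
It is an optimal multiplier for the budget constraint of this linear program, because $\bar k\tau+\sum_{j\in\cJ_f}\max\{h_j-\tau,0\}=\sum_{i=1}^{\bar k}h_{(i)}$.
By complementary slackness, $\tau(k-\one^\top z^\star)=0$.
Moreover, for $j\in\cJ_f$, we have $z_j^\star=1$ if $h_j>\tau$ and $z_j^\star=0$ if $h_j<\tau$.
Hence
\[
h^\top(z^\star-z)=\sum_{j\in\cJ_f}(h_j-\tau)(z_j^\star-z_j)+\tau(k-\one^\top z)\ge\sum_{j\in\cJ_f}|h_j-\tau|\,|z_j-z_j^\star| .
\]
Together with \eqref{eq:split} and \eqref{eq:scalar}, this gives $E(\beta,z)\ge E_1+E_2$, where
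\[
E_1:=\lambda_2\sum_{j\in[p]}z_j(t_j-b_j)^2,\qquad E_2:=\sum_{j\in\cJ_f}|h_j-\tau|\,|z_j-z_j^\star| .
\]
Now set
\[
\cT=\{j\in\cJ_f:|h_j-\tau|<\theta\tau\},\qquad \nu=\theta\lambda_2/4,\qquad \omega=\min\{2M^2,\,4\tau/\lambda_2\}.
\]
Note that $\omega\le4M^2=R^2/k$.

\emph{Proof of \eqref{eq:G1}.}
If $\tau=0$, then $\omega=0$ and there is nothing to prove.
Otherwise, every $j\in\cJ_f\setminus\cT$ has $z_j^\star\in\{0,1\}$ and $|h_j-\tau|\ge\theta\tau$.
The indices in $\cJ_0\cup\cJ_1$ contribute nothing, so
\[
\omega\sum_{j\notin\cT}\min\{z_j,1-z_j\}\le\frac{4\tau}{\lambda_2}\cdot\frac{E_2}{\theta\tau}=\frac{E_2}\nu .
\]

\emph{Proof of \eqref{eq:G2}.}
We have $\beta_j-\beta_j^\star=z_j(t_j-b_j)+(z_j-z_j^\star)b_j$.
Since $z_j,z_j^\star\in[0,1]$,
\[
(\beta_j-\beta_j^\star)^2\le2z_j(t_j-b_j)^2+2b_j^2\,|z_j-z_j^\star| .
\]
The last term vanishes for $j\notin\cJ_f$.
For $j\in\cT$, we have $h_j\le2\tau$, and so $2b_j^2\le\omega$.
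For $j\in\cJ_f\setminus\cT$, we have $h_j\le\tau+|h_j-\tau|\le2|h_j-\tau|/\theta$, and so $2b_j^2\le|h_j-\tau|/\nu$.
Summing over $j\notin\cW$ gives
\[
\dist^2(\beta-\beta^\star,V_\cW)\le\frac{2E_1}{\lambda_2}+\frac{E_2}\nu+\omega\sum_{j\in\cT\setminus\cW}|z_j-z_j^\star| .
\]
Since $2/\lambda_2\le1/\nu$, this proves \eqref{eq:G2}.\qed

\subsection{Proof of Proposition~\ref{prop:block}}\label{app:block}

Let $w=\beta^\star-\bar\beta$.
By \eqref{eq:invariant}, \eqref{eq:split} and Assumption~\ref{as:loss}, we have $\|Xw\|^2\le2\delta/\sigma_F$ and $\|w_{[p]\setminus\cW}\|\le r$.
Since $\|X_\cW w_\cW\|^2\le2\|Xw\|^2+2\|X\|^2r^2$,
\[
Q(w)\le4L_F\|Xw\|^2+6Lr^2\le B\delta .
\]
Thus $\beta^\star\in\cC$.
All iterates lie in $\cC$ by convexity.

For any vector $w$ we have $L_F\|Xw\|^2\le Q(w)$, so $f(\beta)\le l_x(\beta)+\frac12Q(\beta-x)$ for $x,\beta\in\dom G$.
We show by induction that $A_i\tilde\Phi(u_i)\le\chi_i(w_i)$, which is trivial for $i=0$.
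The function $\chi_{i-1}-\frac12Q$ is convex, and $w_{i-1}$ minimizes $\chi_{i-1}$ on $\cC$.
Hence $\chi_{i-1}(w_i)\ge\chi_{i-1}(w_{i-1})+\frac12Q(w_i-w_{i-1})$.
Using $u_i-x_i=\frac{a_i}{A_i}(w_i-w_{i-1})$ and $a_i^2\le A_i$, we obtain
\begin{align*}
\chi_i(w_i)&\ge A_{i-1}(l_{x_i}+\tilde G)(u_{i-1})+a_i(l_{x_i}+\tilde G)(w_i)+\tfrac12Q(w_i-w_{i-1})\\
&\ge A_i\big[(l_{x_i}+\tilde G)(u_i)+\tfrac12Q(u_i-x_i)\big]\ \ge\ A_i\tilde\Phi(u_i).
\end{align*}
It follows that $\tilde\Phi(u_N)\le\min_\cC(\ell+\tilde G)+B\delta/(2A_N)$.
Since $A_N\ge N^2/4\ge16B$, this is \eqref{eq:certificate}.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the following result of \citet[Theorem~2.4]{obozov2026}; deterministic bounds of this type go back to \citet{nemirovsky1983}.
Consider convex $L_0$-smooth functions $f_0$ on $\R^N$ with a minimizer of norm at most $D$.
Suppose that an algorithm using values and gradients reaches error $\epsilon$ with probability at least $2/3$ on each of them.
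Then one plus its worst-case expected number of queries is
\[
\Omega\Big(b\log\big(1+b^{-1}D\sqrt{L_0/\epsilon}\big)\Big),\qquad\text{with }b=N .
\]
For $\mu_0$-strongly convex functions with $L_0\ge2\mu_0$, the same bound holds with $b=\min\{N,\sqrt{L_0/\mu_0}\}$.
For sufficiently small $\epsilon$, both bounds are $\Omega(b\log(1/\epsilon))$.
We embed the two classes in root relaxations with $X=I$.

\emph{The term $\sqrt{L/\lambda_2}$.}
Let $\mu_0=2\lambda_2$, $L_0=L+2\lambda_2$, $D=M$ and $p=k=N=\lceil\sqrt{L_0/\mu_0}\rceil$.
Set $f=f_0-\lambda_2\|\cdot\|^2$, which is convex and $L$-smooth.
Then $\Phi=f_0$ on $[-M,M]^p$, and this box contains the minimizer of $f_0$.
Since $k=p$, the value $\tau=0$ is a threshold, and so $d_\theta=0$.

\emph{The term $d$.}
For $d\le1$, the first bound suffices.
For $d\ge2$, let $p=d$ and $k=1$.
Then $d_\theta\le d$, and $G(\beta)=\lambda_2\|\beta\|_1^2$ on $\{\|\beta\|_1\le M\}$.
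Let $N=d-1$, $L_0=L$ and $D=M/(2d)$, and let the columns of $U$ be an orthonormal basis of $\one^\perp$.
Set
\[
f(\beta)=f_0(U^\top\beta)-\lambda_2M\one^\top\beta .
\]
We have $G(\beta)-\lambda_2M\one^\top\beta\ge-\lambda_2M^2/4$, with equality if $\beta\ge0$ and $\one^\top\beta=M/2$.
If $x^\star$ minimizes $f_0$ and $\|x^\star\|\le D$, then $\beta=D\one+Ux^\star$ is such a point, and $U^\top\beta=x^\star$.
Hence $\Phi(\beta)-\Phi^\star\ge f_0(U^\top\beta)-\min f_0$ for all $\beta$.

In both embeddings, a query to $f$ is simulated by one query to $f_0$, and an $\epsilon$-optimal point for $\Phi$ yields one for $f_0$.
The larger of the two lower bounds is at least half of their sum.\qed

\end{document}
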